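\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assum}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\T}{^{\mathrm{T}}}
\DeclareMathOperator{\tr}{tr}

\title{Tightness of DeepSDP for Single-Layer Neural Networks:\\
A Short Proof, a Counterexample, and Exact Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Azuma, Kim and Yamashita (2025) stated that DeepSDP, a semidefinite programming
(SDP) relaxation for verifying neural networks, is tight in three cases:
(i) a single neuron under a sign condition, (ii) a single layer with an
ellipsoidal input set, and (iii) a single layer with identity weights and a
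rectangular input set. We prove (i) at full strength with one chain of
inequalities. Statements (ii) and (iii) cannot be proved as they stand, because
a $3\times3$ matrix refutes both. We replace each with a necessary and
sufficient condition. For ellipsoidal inputs, it is an eigenvalue bound at a
Karush--Kuhn--Tucker point. For rectangular inputs, it is one explicit
inequality per neuron, and the relaxation gap has a closed form.
\end{abstract}

\section{Introduction}\label{sec:intro}

Safety verification of a neural network (NN) asks for bounds on its output that
hold over a whole set of inputs. SDP relaxations supply such bounds, and it is
natural to ask when they are exact.

Consider the single-layer NN $f(x)=\phi(Wx+b)$, where $W\in\R^{n_1\times n_0}$
and $\phi$ applies $\varphi(t)=\max\{0,t\}$ to each coordinate. For an input set
$\XC$ and a direction $c\in\R^{n_1}$, the best half-space
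$\{y\mid c\T y\ge d\}$ containing $f(\XC)$ has $2d$ equal to
\begin{equation}\label{eq:theta}
  \theta:=\min_{x\in\XC}\ 2c\T f(x).
\end{equation}
Raghunathan et al.~\cite{RSL} relaxed such problems by writing them as
quadratically constrained quadratic programs (QCQPs). DeepSDP, due to Fazlyab et
al.~\cite{FMP}, is the dual of a relaxation of this kind. Azuma, Kim and
Yamashita~\cite{AKY} state that the relaxation has a rank-1 optimal solution,
and so is tight, in the following cases.
\begin{itemize}
\item[(i)] $f(x)=\varphi(x+b)$, and $\XC$ is an interval whose center $\hat x$
  satisfies $\hat x+b\ge0$ \cite[Theorem~4.5]{AKY}.
\item[(ii)] $W$ and $b$ are arbitrary, and $\XC$ is a Euclidean ball, called an
  ellipsoid there \cite[Theorem~5.6]{AKY}.
\item[(iii)] $W=I$, $b$ is arbitrary, and $\XC$ is a rectangle
  \cite[Theorem~5.8]{AKY}.
\end{itemize}
Their proof of (i), the only one we know, splits the relaxation into two nested
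problems and solves the inner one by a projection argument with three cases.

We prove (i) from the Cauchy--Schwarz and triangle inequalities alone
(Theorem~\ref{thm:one}). \emph{We do not prove (ii), the most general of the
three statements, or (iii), because both are false}
(Example~\ref{ex:main}). Instead, Theorems~\ref{thm:ball} and~\ref{thm:box}
determine exactly the instances for which their conclusions hold. No result
of~\cite{AKY} is used in the proofs.

Several ingredients come from earlier work. The Gram-vector form of the
relaxation, in which each neuron is confined to a spherical cap, is from
\cite{RSL} and Zhang~\cite{Zhang}. Our Lemma~\ref{lem:key} is an algebraic
consequence of that picture. Zhang also found a sharp one-neuron condition for a
problem with a ball constraint on the output. The threshold in
Theorem~\ref{thm:range} is the formal limit of his Lemma~5.3 as that ball tends
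to a half-line. Batten et al.~\cite{BKLZ} observed that the SDP relaxation of a
neuron can be weaker than the linear one, so the phenomenon behind
Example~\ref{ex:main} is not new. Chiu et al.~\cite{CCZZ} proved tightness of a
related relaxation for $W=I$, $b=0$ and a ball centered at the origin. Chiu et
al.~\cite{CLZZ} derive bounds for general $W$ from a dual constraint of the form
$W\T\operatorname{diag}(\lambda)W\preceq\sigma I$ and scaled row-sum estimates;
both devices reappear in Section~\ref{ssec:ball}. The sign condition of
Corollary~\ref{cor:sign} is a one-sided form of orthogonal separability, which
Wang and Pilanci~\cite{WP} used to obtain tractable training problems.

We are not aware of an earlier correction of (ii) or (iii). The
sequel~\cite{AKY2} uses one-neuron consequences of~\cite{AKY} in a study of
order-2 sum-of-squares relaxations. Our examples concern the first-order
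relaxation only, and we make no claim about the order-2 results.

Section~\ref{sec:prelim} collects notation and the duality theorem, and
Section~\ref{sec:sdp} sets up the relaxation. Section~\ref{sec:neuron} treats
one neuron. Section~\ref{sec:layer} contains the counterexamples and the
corrected theorems for one layer, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius
norm. The $i$th row of $W$ is $a_i\T$, and $w_i(x):=a_i\T x+b_i$. The center of
$\XC$ is $\hat x$, and
\[
  \hat w:=W\hat x+b,\qquad N:=\{i\mid c_i<0\}.
\]
The subdifferential $\partial\varphi(t)$ is $\{0\}$, $[0,1]$ or $\{1\}$
according as $t<0$, $t=0$ or $t>0$.

\subsection{SDP relaxations of QCQPs and duality}\label{ssec:duality}

The SDP relaxation of a QCQP in variables $q$ replaces the matrix
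$(1;q)(1;q)\T$ by a matrix $G\succeq O$ with upper left entry $1$. Its dual
seeks the largest lower bound on the Lagrangian that is valid for all $q$. We
use the standard duality theorem \cite[Theorem~3.1]{VB}: \emph{if an SDP and its
dual are both feasible and one of them is strictly feasible, then their optimal
values agree and the other one has an optimal solution.}

\section{SDPs for single-layer NNs}\label{sec:sdp}

\subsection{Formulation of DeepSDP}

The input set is $\XC=\{x\mid g_k(x)\le0\text{ for all }k\}$. In the ellipsoidal
case there is one constraint, $g(x)=\|x-\hat x\|^2-\rho^2$. In the rectangular
case, $g_j(x)=(x_j-\hat x_j)^2-\rho_j^2$ for $j=1,\dots,n_0$. All radii are
nonnegative. Problem~\eqref{eq:theta} is the QCQP
\[
  \min\ 2c\T y\quad\text{s.t.}\quad
  y_i\ge0,\quad y_i\ge w_i(x),\quad y_i\bigl(y_i-w_i(x)\bigr)\le0,\quad
  g_k(x)\le0 .
\]
Let $p=1+n_0+n_1$ and fix a unit vector $e\in\R^p$. The matrices $G$ of the
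relaxation are the Gram matrices of families
$e,u^1,\dots,u^{n_0},v^1,\dots,v^{n_1}$ in $\R^p$. With
\[
  y_i:=e\T v^i,\qquad z^i:=\sum_j W_{ij}u^j+b_ie,
\]
the relaxation minimizes $2c\T y$ subject to
\begin{gather}
  y_i\ge\varphi(e\T z^i),\qquad \|v^i\|^2\le (z^i)\T v^i
  \qquad(i=1,\dots,n_1),\label{eq:relu}\\
  \sum_j\|u^j-\hat x_je\|^2\le\rho^2\ \ \text{(ellipsoid)},\qquad
  \|u^j-\hat x_je\|\le\rho_j\ \text{for all }j\ \ \text{(rectangle)}.
  \label{eq:input}
\end{gather}
This is the primal SDP of \cite[Sections~4.1 and~5.1]{AKY}. Let $\zeta$ be its
optimal value. The matrix $G$ has rank 1 exactly when all the vectors are
collinear with $e$. The feasible points of this kind are $u^j=x_je$,
$v^i=f_i(x)e$ with $x\in\XC$. Hence $\zeta\le\theta$, and a rank-1 optimal
solution exists if and only if $\zeta=\theta$. In that case we call the
relaxation \emph{tight}.

DeepSDP maximizes $2d$ over $d\in\R$ and $\gamma,\lambda,\nu,\eta\ge0$, subject
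to $L(x,y)\ge2d$ for all $(x,y)$, where
\[
  L(x,y):=2c\T y+\sum_k\gamma_kg_k(x)
  +2\sum_i\Bigl[\lambda_iy_i\bigl(y_i-w_i(x)\bigr)
  +\nu_i\bigl(w_i(x)-y_i\bigr)-\eta_iy_i\Bigr].
\]
As in \cite[Assumption~5.3]{AKY}, no cuts coupling different neurons are
included.

\subsection{DeepSDP and the primal relaxation}

The next lemma shows that DeepSDP has value $\theta$ exactly when the primal
relaxation is tight. No further assumption is needed.

\begin{lemma}\label{lem:dual}
The optimal value of DeepSDP is $\zeta$. It is attained in the ellipsoidal case
if $\rho>0$ and $W$ has no zero row.
\end{lemma}

\begin{proof}
Set all $\lambda_i,\nu_i,\eta_i$ to $1$ and all $\gamma_k$ to a large number
$\gamma$. The quadratic part $\gamma\|x\|^2+2\|y\|^2-2y\T Wx$ of $L$ is then
positive definite, and so is the matrix of $L-2d$ for sufficiently negative $d$.
Thus DeepSDP is strictly feasible, which gives the first claim.

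For the second, take $u^j=\hat x_je+\varepsilon q^j$, where
$e,q^1,\dots,q^{n_0}$ are orthonormal and $0<n_0\varepsilon^2<\rho^2$. Since
$a_i\ne0$, there is $r_i$ with $|e\T z^i|<r_i<\|z^i\|$. With
$v^i=(z^i+r_ie)/2$, all inequalities in \eqref{eq:relu} and \eqref{eq:input} are
strict. A small perturbation of the $u^j$ and $v^i$ makes $G$ positive definite,
so the primal SDP is strictly feasible.
\end{proof}

\section{Tightness of DeepSDP for a single neuron}\label{sec:neuron}

In this section $f(x)=\varphi(x+b)$ and $\XC=[\hat x-\rho,\hat x+\rho]$. We drop
the indices, so that $z=u+be$, $y=e\T v$, and the constraints read
\begin{equation}\label{eq:one}
  y\ge\varphi(e\T z),\qquad \|v\|^2\le z\T v,\qquad \|z-\hat we\|\le\rho .
\end{equation}

\subsection{A direct proof}

\begin{theorem}[{\cite[Theorem~4.5]{AKY}}]\label{thm:one}
If $\hat w=\hat x+b\ge0$, then for every $c\in\R$ the relaxation has an optimal
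solution with $u$ and $v$ collinear with $e$. Hence it has a rank-1 optimal
solution and is tight.
\end{theorem}

\begin{proof}
The second constraint in \eqref{eq:one} and the Cauchy--Schwarz inequality give
$\|v\|\le\|z\|$. Therefore every feasible point satisfies
\[
  f(\hat x-\rho)=\varphi(\hat w-\rho)\le\varphi(e\T z)\le y\le\|v\|\le\|z\|
  \le\hat w+\rho=f(\hat x+\rho).
\]
The collinear feasible points $u=xe$, $v=f(x)e$ with $x=\hat x\pm\rho$ attain
the two ends, so one of them minimizes $2cy$.
\end{proof}

\subsection{The exact condition}

For $\hat w<0$ the bound $y\le\|z\|$ is too weak. The following bound replaces
it here and in Section~\ref{sec:layer}.

\begin{lemma}\label{lem:key}
If $\|v\|^2\le z\T v$ and $y=e\T v$, then $4ty\le\|z+te\|^2$ for every $t\in\R$.
Equality holds if and only if $2v=z+te$ and $\|v\|^2=z\T v$.
\end{lemma}

\begin{proof}
Expanding the squares gives
$\|z+te\|^2-4ty=\|z+te-2v\|^2+4\bigl(z\T v-\|v\|^2\bigr)$.
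\end{proof}

\begin{theorem}\label{thm:range}
Let $\rho>0$. Subject to \eqref{eq:one}, the minimum of $y$ is
$\varphi(\hat w-\rho)$ and the maximum is
\[
  U(\hat w,\rho):=
  \begin{cases}
    \hat w+\rho & \text{if }\hat w\ge-\rho/2,\\
    \rho^2/(4|\hat w|) & \text{if }\hat w<-\rho/2.
  \end{cases}
\]
The relaxation is tight if and only if $c\ge0$ or $\hat w\ge-\rho/2$.
\end{theorem}

\begin{proof}
The argument for the minimum in Theorem~\ref{thm:one} did not use the sign of
$\hat w$. For the maximum, Lemma~\ref{lem:key} and the triangle inequality give
\begin{equation}\label{eq:upper}
  4ty\le\|z+te\|^2\le\bigl(|\hat w+t|+\rho\bigr)^2 .
\end{equation}
If $\hat w\ge-\rho/2$, take $t=\hat w+\rho>0$. The right side is $4t^2$, so
$y\le t=f(\hat x+\rho)$, and a collinear point attains this value.

If $\hat w<-\rho/2$, take $t=-\hat w$ to get $y\le\rho^2/(4t)$. Since $\rho<2t$
and $p\ge2$, there is $z$ with $\|z\|=t$ and $\|z+te\|=\rho$. Put $v=(z+te)/2$.
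Then $\|v\|^2=z\T v$ and $y=(e\T z+\|z\|)/2\ge\varphi(e\T z)$. This point is
feasible, and $4ty=\rho^2$ by Lemma~\ref{lem:key}. Finally, in this case $U>0$
and $U-(\hat w+\rho)=(\rho-2t)^2/(4t)>0$, so $U$ exceeds the true maximum
$\varphi(\hat w+\rho)$.
\end{proof}

\section{Tightness of DeepSDP for a single layer}\label{sec:layer}

If $z^i=\hat w_ie$, then \eqref{eq:relu} gives $y_i\ge\varphi(\hat w_i)$ and
$y_i^2\le\|v^i\|^2\le\hat w_iy_i$, which force $v^i=\varphi(\hat w_i)e$. A
neuron made constant by a zero row of $W$ or by a zero radius therefore adds the
same amount to $\theta$ and $\zeta$, and it can be deleted. For ellipsoids, and
for rectangles with $W=I$, the following assumption thus loses no generality.

\begin{assum}\label{asm}
All radii are positive, and $W$ has no zero row.
\end{assum}

\subsection{Counterexamples}

\begin{example}\label{ex:main}
Let $n_0=n_1=1$, $W=1$, $b=0$, $c=-1$, $\hat x=-4$ and $\rho=4$. The set
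$\XC=[-8,0]$ is both a ball and a rectangle. Since $f$ vanishes on it,
$\theta=0$. Now take
\[
  e=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad
  u=z=\begin{bmatrix}-2\\2\sqrt3\\0\end{bmatrix},\quad
  v=\begin{bmatrix}1\\\sqrt3\\0\end{bmatrix},\qquad
  G=\begin{bmatrix}1&-2&1\\-2&16&4\\1&4&4\end{bmatrix}.
\]
We have $y=1\ge\varphi(-2)$, $\|v\|^2=4=z\T v$ and $\|u+4e\|=4$. Thus $G$ is
feasible with objective value $-2$, and no rank-1 matrix is optimal. This
refutes Theorems~5.6 and~5.8 of~\cite{AKY}. By Theorem~\ref{thm:range} and
Lemma~\ref{lem:dual}, the relaxation and DeepSDP both have value exactly $-2$.
\end{example}

The example also applies to the stronger formulation in
\cite[Section~3.3]{AKY}. The quadratic neuron constraint holds with equality,
and there is no pair of neurons to couple. Moreover, the input block of $G$ is
the moment matrix of the distribution with mass $3/4$ at $0$ and $1/4$ at $-8$,
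so it satisfies every quadratic inequality valid on $\XC$. Nor is it essential
that the neuron is inactive: on $\XC=[-7,1]$ the true maximum of $f$ is $1$,
while $U(-3,4)=4/3$.

The proof of \cite[Theorem~5.6]{AKY} writes the optimal $u^j$ as combinations of
$e$ and the $v^i$, and then projects each $v^i$ onto $\R e$. The projection step
\cite[Lemma~5.5]{AKY} holds the coefficients fixed, although they depend on the
$v^i$. In Example~\ref{ex:main} the projection replaces $v$ by $e$. Then
\eqref{eq:relu} forces $e\T u=1$, so $\|u+4e\|\ge5$ and feasibility is lost. The
proof of \cite[Theorem~5.8]{AKY} applies the one-neuron result without its
hypothesis $\hat w\ge0$; the concluding section of~\cite{AKY} suggests that this
hypothesis was intended. Both theorems also contain an assertion about DeepSDP
that assumes a bounded feasible set. That assumption never holds, because $d$
can always be decreased.

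Adding the hypothesis $\hat w\ge0$ does not repair the ellipsoidal statement.

\begin{example}\label{ex:two}
Let $f(x)=(\varphi(x),\varphi(x))\T$, $\XC=[-1,1]$ and $c=(1,-1)\T$, so that
$\hat w=0$ and $\theta=0$. Take a unit vector $u^1$ orthogonal to $e$, and put
$v^1=0$ and $v^2=(e+u^1)/2$. This point satisfies \eqref{eq:relu} and
\eqref{eq:input}, so $\zeta\le-1$.
\end{example}

\subsection{Ellipsoidal input}\label{ssec:ball}

Let $\XC=\{x\mid\|x-\hat x\|\le\rho\}$, and let $W$, $b$ and $c$ be arbitrary.

\begin{theorem}\label{thm:ball}
Under Assumption~\ref{asm}, the relaxation is tight if and only if there are
$x^*\in\XC$, $\gamma\ge0$ and $s_i\in\partial\varphi(t_i)$, where
$t_i:=w_i(x^*)$ and $\xi:=x^*-\hat x$, such that
\begin{gather}
  \sum_ic_is_ia_i+\gamma\xi=0,\qquad \gamma\bigl(\|\xi\|^2-\rho^2\bigr)=0,
  \label{eq:kkt}\\
  t_i\ne0\ \text{ for all }i\in N,\qquad
  H:=\sum_{i\in N}\frac{|c_i|}{2|t_i|}\,a_ia_i\T\preceq\gamma I .
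  \label{eq:eig}
\end{gather}
In that case the points $x^*$ that admit such $\gamma$ and $s$ are exactly the
minimizers of \eqref{eq:theta}.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Take a feasible point of the relaxation, and let $D$ be the
matrix with columns $u^j-x_j^*e$. Then $z^i=t_ie+Da_i$, and \eqref{eq:input}
reads $\|D+e\xi\T\|_F\le\rho$. For $i\notin N$, convexity of $\varphi$ gives
\[
  y_i\ge\varphi(t_i+e\T Da_i)\ge\varphi(t_i)+s_i\,e\T Da_i .
\]
For $i\in N$, Lemma~\ref{lem:key} with $t=|t_i|$ gives
\[
  y_i\le\frac{\|2\varphi(t_i)e+Da_i\|^2}{4|t_i|}
  =\varphi(t_i)+s_i\,e\T Da_i+\frac{\|Da_i\|^2}{4|t_i|}.
\]
Multiply by $2c_i$, sum over $i$, and use \eqref{eq:kkt} and \eqref{eq:eig}:
\begin{align*}
  2c\T y-2c\T f(x^*)
  &\ge-2\gamma\,e\T D\xi-\tr(DHD\T)
  \ \ge\ -2\gamma\,e\T D\xi-\gamma\|D\|_F^2\\
  &=\gamma\bigl(\|\xi\|^2-\|D+e\xi\T\|_F^2\bigr)
  \ \ge\ \gamma\bigl(\|\xi\|^2-\rho^2\bigr)=0 .
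\end{align*}
Hence $\zeta\ge2c\T f(x^*)\ge\theta$. The relaxation is tight and $x^*$ is a
minimizer.

\emph{Necessity.} This is the usual Lagrangian argument. Let $\zeta=\theta$, let
$x^*$ be any minimizer of \eqref{eq:theta}, and put $y^*=f(x^*)$. By
Lemma~\ref{lem:dual} there are multipliers with $L\ge\theta$ everywhere. At
$(x^*,y^*)$ the objective equals $\theta$ and every other term of $L$ is
nonpositive. So all those terms vanish, which includes the second equation of
\eqref{eq:kkt}, and $(x^*,y^*)$ minimizes $L$. Since $2y_i^*-t_i=|t_i|$, the
equation $\nabla L=0$ reads
\begin{equation}\label{eq:grad}
  c_i+\lambda_i|t_i|=\nu_i+\eta_i,\qquad
  \sum_i(\nu_i-\lambda_iy_i^*)a_i+\gamma\xi=0 .
\end{equation}
Consider the coefficient $\nu_i-\lambda_iy_i^*$. If $t_i>0$, then $\eta_i=0$ and
it equals $c_i$. If $t_i<0$, then $\nu_i=y_i^*=0$ and it equals $0$. If $t_i=0$,
it equals $\nu_i$, and $0\le\nu_i\le c_i$. In each case it is $c_is_i$ for some
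$s_i\in\partial\varphi(t_i)$, which proves \eqref{eq:kkt}.

For $i\in N$, \eqref{eq:grad} gives $\lambda_i|t_i|\ge|c_i|>0$, so $t_i\ne0$.
The quadratic part of $L$ is nonnegative because $L$ is bounded below.
Evaluating it at $(h,Wh/2)$ gives
\[
  \gamma\|h\|^2\ge\tfrac12\sum_i\lambda_i(a_i\T h)^2\ge h\T Hh
  \qquad\text{for all }h\in\R^{n_0},
\]
which proves \eqref{eq:eig}.
\end{proof}

Theorem~\ref{thm:ball} refers to a minimizer. The following sufficient condition
can be read off the data.

\begin{coro}\label{cor:sign}
Suppose that every $i\in N$ satisfies $\hat w_i\ge0$ and $c_k\,a_i\T a_k\le0$
for all $k$. Then the relaxation is tight. In particular, it is tight for all
$W$ and $b$ if $c\ge0$, and for all $c$ if the rows of $W$ are orthogonal and
$\hat w\ge0$.
\end{coro}

\begin{proof}
We may impose Assumption~\ref{asm}. Let $x^*$ minimize the convex function
$\sum_{k\in N}c_kw_k(x)+\sum_{k\notin N}c_k\varphi(w_k(x))$ over $\XC$. The
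Karush--Kuhn--Tucker conditions of this strictly feasible convex problem give
\eqref{eq:kkt}, with $s_k=1$ for $k\in N$ and $s_k\in\partial\varphi(t_k)$
otherwise. For $i\in N$, the inner product with $a_i$ yields
\[
  \gamma t_i\ge\gamma\,a_i\T\xi=-\sum_ks_kc_k\,a_i\T a_k
  \ge\sum_{k\in N}|c_k|\,a_i\T a_k\ge|c_i|\,\|a_i\|^2>0 .
\]
Thus $t_i>0$ and $s_i=1\in\partial\varphi(t_i)$. Write $H=BC$, where $B$ has
columns $|c_k|a_k$ and $C$ has rows $a_i\T/(2t_i)$, for $i,k\in N$. The matrix
$CB$ has the same nonzero eigenvalues as $H$. Its entries are nonnegative, and
its row sums are at most $\gamma/2$ by the display. Hence \eqref{eq:eig} holds
and Theorem~\ref{thm:ball} applies.
\end{proof}

Examples~\ref{ex:main} and~\ref{ex:two} show that neither hypothesis of the
corollary can be dropped.

\subsection{Rectangular input}

Let $W=I$ and $\XC=\{x\mid|x_j-\hat x_j|\le\rho_j\text{ for all }j\}$.
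Theorem~5.8 of~\cite{AKY} asserts both tightness and the collinearity of every
optimal solution. We characterize each property.

\begin{theorem}\label{thm:box}
Under Assumption~\ref{asm},
\[
  \theta-\zeta=2\sum_{j\in N}|c_j|
  \bigl(U(\hat w_j,\rho_j)-\varphi(\hat w_j+\rho_j)\bigr).
\]
The relaxation is tight if and only if $\hat w_j\ge-\rho_j/2$ for all $j\in N$.
Every optimal solution is collinear with $e$ if and only if, in addition,
$c_j>0$ and $\hat w_j\ge\rho_j$ for all $j\notin N$.
\end{theorem}

\begin{proof}
Each pair $(u^j,v^j)$ is subject only to its own copy of \eqref{eq:one}, and the
objective is a sum over $j$. So Theorem~\ref{thm:range} gives the first two
claims. For the last, we may assume tightness, fix $j$ and drop the index.

If $c<0$, an optimal point has $y=t:=\hat w+\rho$ and gives equality in
\eqref{eq:upper}. Lemma~\ref{lem:key} then gives $2v=z+te$, so
$e\T z=\hat w+\rho$. If $c>0$ and $\hat w\ge\rho$, an optimal point has
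$e\T z\le y=\hat w-\rho$. In both cases $\|z-\hat we\|\le\rho$ forces $z=ye$.
Then $\|v\|^2\le z\T v=y^2$, so $v=ye$.

Otherwise $c=0$, or $c>0$ and $\hat w<\rho$. Choose $z\notin\R e$ with
$\|z-\hat we\|\le\rho$, and with $e\T z<0$ in the second case. Put $v=0$ if
$e\T z<0$, and $v=z$ if not. This point is feasible and optimal, and it is not
collinear with $e$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The single-neuron theorem of~\cite{AKY} follows from the chain
$\varphi(e\T z)\le e\T v\le\|v\|\le\|z\|$, with no two-stage decomposition. The
theorems of~\cite{AKY} for ellipsoidal and rectangular inputs fail already for
one neuron. For ellipsoids, tightness is equivalent to \eqref{eq:kkt} and
\eqref{eq:eig}. For rectangles with $W=I$, it is equivalent to
$\hat x_j+b_j\ge-\rho_j/2$ for each nonconstant neuron with $c_j<0$. The
sufficient conditions remain valid when valid cuts are added. We have not
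determined how far cuts between neurons enlarge the set of tight instances.

\end{document}
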